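\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\PCM}{\mathcal{PCM}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}

\title{Efficiency analysis of pairwise comparison matrices with an arbitrary pattern of perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weight vector is efficient for a pairwise comparison matrix if no other weight vector approximates every element at least as well and some element strictly better. The principal right eigenvector is known to be efficient if the matrix differs from a consistent one in at most two comparisons, or only in the comparisons of one item. We determine, for every matrix size, all patterns of perturbations that guarantee efficiency. If only the positions of the perturbed elements are given, efficiency is guaranteed exactly when they form a disjoint union of stars. If it is also given which elements are increased and which are decreased, a larger family of directed graphs is obtained, and it is described completely. Whenever a pattern guarantees the efficiency of the eigenvector, it guarantees that of every nonzero nonnegative combination of the columns.
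\end{abstract}

\section{Introduction}

In multi-criteria decision making, the weights of the criteria are often estimated from judgements on two criteria at a time. The judgements form a pairwise comparison matrix (PCM), that is, a positive matrix $\bA=[a_{ij}]_{i,j=1,\dots,n}$ with $a_{ij}a_{ji}=1$. The set of these matrices is denoted by $\PCM_n$. A PCM is consistent if $a_{ij}=c_i/c_j$ for some positive vector $\mathbf{c}$. Saaty's eigenvector method \cite{Saaty} takes as weight vector the positive solution of $\bA\bw^{EM}=\lambda_{\max}\bw^{EM}$. Here $\lambda_{\max}\ge n$, with equality exactly for consistent matrices \cite{Saaty}.

The ratios of the weights are meant to approximate the matrix elements, so it is natural to require that the approximation be Pareto optimal, or efficient. Blanquero, Carrizosa and Conde \cite{BCC} found that $\bw^{EM}$ may fail this requirement, and Boz\'oki \cite{Bozoki} showed that this happens arbitrarily close to consistency. On the other hand, $\bw^{EM}$ is efficient if the matrix is obtained from a consistent one by changing one element and its reciprocal \cite{AB}. \'Abele-Nagy, Boz\'oki and Reb\'ak \cite{ABR} proved the same for two elements. They noted that the statement is false for three elements in general, and suggested that it may survive in special positions, such as perturbed elements in pairwise different rows and columns.

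Later work has treated particular positions. It is convenient to view the perturbed comparisons as the edges of a graph on the criteria. Furtado and Johnson proved efficiency when this graph is a single star, first for the eigenvector \cite{FJperron} and then for the whole cone generated by the columns \cite{FJsingular}. Sufficient conditions on the sizes of the perturbations were given for a path with three edges by Fernandes and Furtado \cite{FF} and by Fernandes and Palheira \cite{FP}, for a triangle by Furtado and Johnson in their study of block perturbations \cite{FJblock}, and for a cycle with four edges by Fernandes \cite{Fernandes}. For the path and the triangle, these conditions characterize the efficiency of the column cone \cite{FJtriple}.

In this paper all patterns are treated together, with no restriction on the number of perturbed elements. We show that the positions alone guarantee the efficiency of $\bw^{EM}$ if and only if every component of the graph is a star. This contains the theorem of \cite{ABR} and the theorem on a single star, confirms the suggestion of \cite{ABR}, and shows that no further position has this property. It follows from a finer theorem, which lists all patterns that guarantee efficiency when the direction of each perturbation is also known. To our knowledge, neither classification has appeared before.

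Section 2 contains the definitions, the earlier results and an example. The classification is stated in Section 3 and deduced from a series of auxiliary results, which are proved in the Appendix. Section 4 concludes.

\section{Efficiency and patterns of perturbations}

\begin{definition}
A positive vector $\bw$ is \emph{efficient} for $\bA\in\PCM_n$ if there is no positive vector $\bw'$ such that
\[
\left|a_{ij}-\frac{w'_i}{w'_j}\right|\le\left|a_{ij}-\frac{w_i}{w_j}\right|\qquad\text{for all }i,j,
\]
with strict inequality for at least one pair. Otherwise $\bw$ is \emph{inefficient}.
\end{definition}

Let $G_{\bA,\bw}$ be the digraph on $\{1,\dots,n\}$ that has an arc $i\to j$ $(i\neq j)$ exactly when $w_i\ge a_{ij}w_j$.

\begin{theorem}[{\cite[Corollary 10]{BCC}}]\label{thm:BCC}
A positive vector $\bw$ is efficient for $\bA$ if and only if $G_{\bA,\bw}$ is strongly connected.
\end{theorem}

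Equivalently, $\bw$ is inefficient if and only if there is a nonempty proper subset $S$ of the nodes that no arc leaves:
\begin{equation}\label{eq:cut}
w_s<a_{sk}w_k\qquad\text{for all } s\in S,\ k\notin S.
\end{equation}

\begin{remark}\label{rem:open}
The inequalities (\ref{eq:cut}) are strict, so inefficiency is preserved by sufficiently small changes of $\bA$ and $\bw$.
\end{remark}

Following Furtado and Johnson \cite{FJsingular,FJtriple}, we also consider the \emph{column cone}
\[
\cone(\bA)=\{\bA\bv:\ \bv\ge\mathbf{0},\ \bv\ne\mathbf{0}\}.
\]
It contains $\bw^{EM}$, the vector of row sums, the average of the normalized columns, and the principal eigenvector of $\bA\bA^T$. The two theorems below are the ones to be extended. They are not used in the proofs.

\begin{theorem}[\cite{ABR}]\label{thm:ABR}
If $\bA$ differs from a consistent PCM in at most two elements and their reciprocals, then $\bw^{EM}$ is efficient.
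\end{theorem}

\begin{theorem}[{\cite[Theorem 13]{FJsingular}}]\label{thm:FJ}
If $\bA$ differs from a consistent PCM only in one row and the corresponding column, then every vector of $\cone(\bA)$ is efficient.
\end{theorem}

Suppose that $\bA$ is obtained by perturbing the consistent matrix $[c_i/c_j]$, and let $\mathbf{X}=\diag(c_1,\dots,c_n)$. The elements of $\mathbf{X}^{-1}\bA\mathbf{X}$ are the perturbation factors $a_{ij}c_j/c_i$. The map $\bw\mapsto\mathbf{X}^{-1}\bw$ takes the principal eigenvector and the column cone of $\bA$ to those of $\mathbf{X}^{-1}\bA\mathbf{X}$, and the digraph of Theorem \ref{thm:BCC} is unchanged. Hence we assume from now on that the unperturbed matrix is the matrix of ones. An element is then increased if it is greater than $1$, and decreased if it is less than $1$.

\begin{definition}
The \emph{pattern} $D(\bA)$ of $\bA\in\PCM_n$ is the digraph on $\{1,\dots,n\}$ whose arcs are the pairs $(i,j)$ with $a_{ij}>1$.
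\end{definition}

The possible patterns are the oriented graphs, that is, the digraphs without loops or pairs of opposite arcs. Arcs of a pattern are always written as pairs, and arrows are reserved for $G_{\bA,\bw}$. The words component, tree, forest, star, triangle and adjacent refer to the underlying undirected graph, and a leaf is a node of degree one. A \emph{star} is a tree with a node adjacent to all its other nodes. Isolated nodes count as components, and as stars.

A node of a pattern is a \emph{top node} if no arc enters it, and a \emph{bottom node} if no arc leaves it. Thus all elements in the row of a top node are at least $1$, and all elements in the row of a bottom node are at most $1$.

\begin{definition}
An oriented graph $D$ on $\{1,\dots,n\}$ is \emph{safe} if $\bw^{EM}$ is efficient for every $\bA\in\PCM_n$ with $D(\bA)=D$. Otherwise it is \emph{unsafe}.
\end{definition}

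A PCM with $n\le3$ can be made consistent by changing one element and its reciprocal, so all patterns are safe for $n\le 3$. We assume $n\ge4$.

\begin{example}\label{ex:one}
Let $\theta=(\sqrt{73}-5)/4\approx0.886$ and
\[
\bA=\begin{pmatrix}1&1/4&1&1/2\\4&1&1/2&1\\1&2&1&1\\2&1&1&1\end{pmatrix}.
\qquad\text{Then}\qquad
\bw^{EM}=\begin{pmatrix}1/2\\1\\1\\ \theta\end{pmatrix},\quad \lambda_{\max}=\frac72+\theta .
\]
Here (\ref{eq:cut}) holds with $S=\{4\}$. Indeed, raising the last weight to $1$ makes the approximation exact in the last row and column, and changes nothing else. So the pattern with arcs $(3,2)$, $(2,1)$, $(4,1)$ is unsafe for $n=4$. By Theorem \ref{thm:main} below, the same three arcs form a safe pattern for every $n\ge5$.
\end{example}

\begin{definition}
An \emph{in-tree} is a rooted tree in which every arc is directed towards the root. A \emph{funnel} is obtained from an in-tree by adding any number (possibly zero) of new leaves, each joined by an arc directed from the root to the leaf.
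\end{definition}

Single nodes, directed paths and arbitrarily oriented stars are funnels. Four kinds of patterns on $n$ nodes will be distinguished.
\begin{description}
\item[Case 1:] a disjoint union of at least two funnels;
\item[Case 2:] a funnel on all $n$ nodes, with no arc from a top node to a bottom node;
\item[Case 3:] a star on all $n$ nodes, with any orientation;
\item[Case 4:] a directed cycle through all $n$ nodes.
\end{description}

\section{Main result: the patterns that guarantee the efficiency of the principal right eigenvector}

\begin{theorem}\label{thm:main}
Let $D$ be an oriented graph on $n\ge4$ nodes. The following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $D$ is safe.
\item[\textup{(b)}] For every $\bA\in\PCM_n$ with $D(\bA)=D$, every vector of $\cone(\bA)$ is efficient.
\item[\textup{(c)}] $D$ belongs to one of Cases 1--4.
\end{enumerate}
\end{theorem}

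\begin{proof}
The auxiliary results quoted here are proved in the Appendix. We use the following property of an oriented graph:
\begin{equation}\label{eq:F}
\text{if at least two arcs leave a node, then all of them end in leaves.}\tag{F}
\end{equation}
By Lemma \ref{lem:funnel}, the oriented trees with property (F) are exactly the funnels.

\smallskip
(b)$\Rightarrow$(a). This holds because $\bw^{EM}\in\cone(\bA)$.

\smallskip
(c)$\Rightarrow$(b). In Cases 1 and 2 the pattern is a forest with property (F), and the claim follows from Lemma \ref{lem:regular} and Proposition \ref{prop:forest}.

In Case 3, let $1$ be the centre of the star. Divide the first row by $a_{1n}$ and multiply the first column by $a_{1n}$. This is a diagonal similarity, so it does not affect the claim. The new pattern consists of a star and of isolated nodes, among them $n$, so it belongs to Case 1.

In Case 4 the pattern has no triangle, since $n\ge4$. Each row and each column of $\bA$ contains exactly one element greater than $1$. By Lemma \ref{lem:rows}, $G_{\bA,\bw}$ contains the reverse of the cycle for every $\bw\in\cone(\bA)$, so it is strongly connected.

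\smallskip
(a)$\Rightarrow$(c). Let $D$ be safe. By Lemma \ref{lem:hereditary}, no unsafe pattern can be obtained from $D$ by deleting arcs.

First, $D$ has property (F). Otherwise there are distinct arcs $(j,i)$ and $(j,l)$, and a node $m\neq j$ adjacent to $l$. If $m=i$, these nodes span the triangle excluded by Lemma \ref{lem:triangle}. If $m\ne i$, then $i,j,l,m$ is one of the two paths excluded by Lemma \ref{lem:paths}.

Suppose that the underlying graph of $D$ has a cycle. Its nodes are not leaves, so by (F) at most one arc of the cycle leaves each of them. The cycle has as many arcs as nodes, hence it is directed. By Lemma \ref{lem:cycle} it passes through all $n$ nodes, and by (F) there is no further arc. This is Case 4.

Otherwise every component of $D$ is a funnel. If $D$ is not in Case 1 or 2, then it is a single funnel with an arc $(j,r)$ from a top node to a bottom node. There are two possibilities.

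If at least two arcs leave some node, then this node is the root of the funnel, and the bottom nodes are exactly the added leaves. Hence $j$ is the root. No arc enters it, so $D$ is a star.

If at most one arc leaves each node, then $D$ is an in-tree. Its only bottom node $r$ is its root, and $j$ is a leaf. By Lemma \ref{lem:intree}, all other nodes are adjacent to $r$, so $D$ is again a star. Both possibilities lead to Case 3.
\end{proof}

If the directions of the perturbations are not known, the answer is simpler.

\begin{corollary}\label{cor:stars}
Let $H$ be an undirected graph on $n\ge4$ nodes, and consider the PCMs that differ from a consistent PCM only in the positions given by the edges of $H$. The principal right eigenvector is efficient for all of these matrices if and only if every component of $H$ is a star. In that case, every vector of their column cones is efficient.
\end{corollary}

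\begin{proof}
If every component of $H$ is a star, then the pattern of each such matrix belongs to Case 1 or Case 3. Otherwise $H$ contains a triangle or a path with three edges. In either case some edge $\{j,l\}$ joins two nodes that are not leaves. Orient $H$ so that all edges at $j$ leave $j$. This orientation violates (F), while all patterns of Cases 1--4 satisfy (F). Hence it is unsafe.
\end{proof}

Theorem \ref{thm:ABR} is the case of at most two edges, and Theorem \ref{thm:FJ} is the case of one star together with isolated nodes. Any number of perturbed comparisons without a common item is also covered. Three perturbed comparisons can form five graphs (compare \cite{BFP}). Efficiency is guaranteed for the star, for three disjoint edges, and for a path with two edges together with a disjoint edge. It is not guaranteed for the triangle or for the path with three edges, for any $n\ge4$.

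\begin{remark}
The left eigenvector is classified as well. If $\mathbf{y}$ is a positive vector and $w_i=1/y_i$, then $G_{\bA,\bw}$ is the reverse of $G_{\bA^T,\mathbf{y}}$. Also, $D(\bA^T)$ is the reverse of $D(\bA)$. Thus the elementwise reciprocal of the principal left eigenvector is efficient for all matrices with pattern $D$ if and only if the reverse of $D$ belongs to one of Cases 1--4. The two classifications differ: for $n\ge5$, the three arcs of Example \ref{ex:one} form a pattern of Case 1, but its reverse violates (F).
\end{remark}

\section{Conclusions}

We have determined all positions, and all positions with directions, in which a consistent PCM can be perturbed by arbitrary amounts without losing the efficiency of the principal right eigenvector. The number of perturbed comparisons can be as large as $n-1$ in the first setting and $n$ in the second, and no larger. In both settings, a guarantee for the eigenvector is equivalent to a guarantee for the whole column cone. The proofs of efficiency use neither the characteristic polynomial nor a formula for the eigenvector.

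A particular matrix with an unsafe pattern may still have an efficient eigenvector, depending on the sizes of the perturbations. Proposition \ref{prop:forest} gives a sufficient condition of this kind for forests of any size. A necessary and sufficient condition in terms of the matrix elements, asked for in \cite{ABR}, is not obtained here.

\begin{thebibliography}{99}

\bibitem{AB} K.~\'Abele-Nagy and S.~Boz\'oki. Efficiency analysis of simple perturbed pairwise comparison matrices. \emph{Fundamenta Informaticae}, 144:279--289, 2016.

\bibitem{ABR} K.~\'Abele-Nagy, S.~Boz\'oki, and \"O.~Reb\'ak. Efficiency analysis of double perturbed pairwise comparison matrices. \emph{Journal of the Operational Research Society}, 69:707--713, 2018. arXiv:1602.07137.

\bibitem{BCC} R.~Blanquero, E.~Carrizosa, and E.~Conde. Inferring efficient weights from pairwise comparison matrices. \emph{Mathematical Methods of Operations Research}, 64:271--284, 2006.

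\bibitem{Bozoki} S.~Boz\'oki. Inefficient weights from pairwise comparison matrices with arbitrarily small inconsistency. \emph{Optimization}, 63:1893--1901, 2014.

\bibitem{BFP} S.~Boz\'oki, J.~F\"ul\"op, and A.~Poesz. On pairwise comparison matrices that can be made consistent by the modification of a few elements. \emph{Central European Journal of Operations Research}, 19:157--175, 2011.

\bibitem{Fernandes} R.~Fernandes. On a conjecture concerning the extensions of a reciprocal matrix. arXiv:2507.16593, 2025.

\bibitem{FF} R.~Fernandes and S.~Furtado. Efficiency of the principal eigenvector of some triple perturbed consistent matrices. \emph{European Journal of Operational Research}, 298:1007--1015, 2022.

\bibitem{FP} R.~Fernandes and S.~Palheira. Triple perturbed consistent matrix and the efficiency of its principal right eigenvector. \emph{International Journal of Approximate Reasoning}, 170:109204, 2024.

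\bibitem{FJblock} S.~Furtado and C.~R.~Johnson. Efficient vectors for block perturbed consistent matrices. arXiv:2305.06479, 2023.

\bibitem{FJperron} S.~Furtado and C.~R.~Johnson. Efficiency analysis for the Perron vector of a reciprocal matrix. \emph{Applied Mathematics and Computation}, 480:128913, 2024.

\bibitem{FJtriple} S.~Furtado and C.~R.~Johnson. Efficiency of the convex hull of the columns of certain triple perturbed consistent matrices. arXiv:2407.06878, 2024.

\bibitem{FJsingular} S.~Furtado and C.~R.~Johnson. Efficiency of the singular vector of a reciprocal matrix and comparison to the Perron vector. arXiv:2408.00454, version of September 2024.

\bibitem{Saaty} T.~L.~Saaty. A scaling method for priorities in hierarchical structures. \emph{Journal of Mathematical Psychology}, 15:234--281, 1977.

\end{thebibliography}

\section*{Appendix}

The first group of lemmas produces directed paths in $G_{\bA,\bw}$. For the principal eigenvector, Lemma \ref{lem:nosource} is due to Fernandes \cite[Theorem 2]{Fernandes}, who also applied it to prove efficiency. We need it for all positive combinations of the columns, because in Lemma \ref{lem:reach} the matrix is changed while the coefficients are kept.

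\begin{lemma}\label{lem:nosource}
Let $\bB\in\PCM_n$, let $\bv$ be positive, and let $\bu=\bB\bv$. If an index $j$ satisfies $u_j\ge b_{jk}u_k$ for all $k$, then equality holds for all $k$.
\end{lemma}

\begin{proof}
Put $y_k=b_{jk}v_k>0$ and $q_{kl}=b_{jk}b_{kl}b_{lj}$. Then $u_j=\sum_k y_k$ and $b_{jk}u_k=\sum_l q_{kl}y_l$. Since $q_{kl}q_{lk}=1$, we have $q_{kl}+q_{lk}\ge2$. Therefore
\[
\sum_k y_k\,(b_{jk}u_k-u_j)=\sum_{k,l}\left(\frac{q_{kl}+q_{lk}}{2}-1\right)y_ky_l\ge0 .
\]
No term on the left is positive, so all of them are zero.
\end{proof}

The next lemma is the main step. It holds for every orientation of a forest and for all sizes of the perturbations. A node is considered reachable from itself.

\begin{lemma}\label{lem:reach}
Let $D(\bA)$ be a forest, let $\bv$ be positive, and let $\bw=\bA\bv$. If $K$ is a component of $D(\bA)$, then every node of $K$ is reachable in $G_{\bA,\bw}$ from a bottom node of $K$.
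\end{lemma}

\begin{proof}
Let $T$ be the set of nodes of $K$ that are not reachable from any bottom node of $K$, and suppose that $T\neq\emptyset$. Then $T$ contains no bottom node. No arc of $G_{\bA,\bw}$ leads from $K\setminus T$ to $T$, that is,
\begin{equation}\label{eq:T}
w_t>a_{ts}w_s\qquad\text{for all }t\in T,\ s\in K\setminus T.
\end{equation}

Delete from the tree $K$ all arcs that end in $T$. The tree falls into subtrees. Contracting each of them to a point gives an oriented tree whose arcs are the deleted arcs. Every finite oriented tree has a node that no arc leaves, so there is a subtree $Y$ in which no deleted arc starts. Moreover, $Y\cap T\neq\emptyset$: either nothing was deleted and $Y=K$, or some deleted arc ends in $Y$. By construction, an arc of $D(\bA)$ with at least one endpoint in $Y$ is of one of two kinds:
\begin{itemize}
\item it starts in $Y$ and ends in $Y\setminus T$;
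\item it starts outside $Y$ and ends in $Y\cap T$.
\end{itemize}

Define $\bB\in\PCM_n$ by $b_{kl}=a_{kl}$ if $k,l\in Y$, and $b_{kl}=1$ otherwise. Let $\bu=\bB\bv$ and $\sigma=\sum_kv_k$. The rows of $\bB$ are as follows.
\begin{itemize}
\item If $k\notin Y$, then row $k$ consists of ones, so $u_k=\sigma$.
\item If $s\in Y\setminus T$, then row $s$ is the same as in $\bA$, so $u_s=w_s$.
\item If $t\in Y\cap T$, then $b_{tl}=\max\{a_{tl},1\}$ for all $l$, so $u_t\ge w_t$ and $u_t\ge\sigma$.
\end{itemize}
Choose $j\in Y\cap T$ with $u_j$ maximal. No two nodes of $Y\cap T$ are adjacent, so, using (\ref{eq:T}) in the last line,
\begin{align*}
b_{jk}u_k&=\sigma\le u_j&&\text{for }k\notin Y,\\
b_{jt}u_t&=u_t\le u_j&&\text{for }t\in Y\cap T,\\
b_{js}u_s&=a_{js}w_s<w_j\le u_j&&\text{for }s\in Y\setminus T.
\end{align*}
Since $j$ is not a bottom node, some arc leaves it, and this arc ends in $Y\setminus T$. Hence $Y\setminus T\neq\emptyset$, and at least one inequality is strict. This contradicts Lemma \ref{lem:nosource}.
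\end{proof}

Paths leading to top nodes are found by comparing rows elementwise, as is done for particular matrices in \cite{Fernandes,FJtriple,FJsingular}.

\begin{definition}
A node $i$ of $D(\bA)$ is \emph{regular} if it is a top node, or if there is an arc $(j,i)$ with one of the following properties:
\begin{enumerate}
\item[(R1)] $a_{ji}$ is a largest element of row $j$ and of column $i$;
\item[(R2)] $(j,i)$ is the only arc entering $i$, and $a_{jl}>a_{ji}$ for some bottom node $l$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:rows}
Suppose that $D(\bA)$ has no triangle. Let $(j,i)$ be an arc of $D(\bA)$, and let $\bw\in\cone(\bA)$. If \textup{(R1)} holds, then $i\to j$ in $G_{\bA,\bw}$. If \textup{(R2)} holds with the node $l$, then $i\to l$ in $G_{\bA,\bw}$.
\end{lemma}

\begin{proof}
Write $\bw=\bA\bv$ with $\bv\ge\mathbf{0}$.

Assume (R1). We claim that $a_{ji}a_{ik}\ge a_{jk}$ for all $k$. For $k\in\{i,j\}$ this is an equality. For any other $k$ we have $a_{ik}=1$ or $a_{jk}=1$, as there is no triangle. The claim then reads $a_{ji}\ge a_{jk}$ or $a_{ji}\ge a_{ki}$, respectively, and both hold by (R1). Multiplying by $v_k$ and summing gives $a_{ji}w_i\ge w_j$, that is, $w_i\ge a_{ij}w_j$.

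Assume (R2). Then $a_{ij}>a_{lj}$, and $a_{ik}\ge1\ge a_{lk}$ for all $k\ne j$. Hence $w_i\ge w_l$. Both $i$ and $l$ are adjacent to $j$, so $a_{il}=1$, and $i\to l$.
\end{proof}

\begin{proposition}\label{prop:forest}
Let $D(\bA)$ be a forest in which every node is regular. Suppose that it is disconnected, or that it has no arc from a top node to a bottom node. Then every vector of $\cone(\bA)$ is efficient.
\end{proposition}

\begin{proof}
By Remark \ref{rem:open}, it is enough to consider $\bw=\bA\bv$ with $\bv$ positive. Let $G=G_{\bA,\bw}$.

We first show that from every node a top node of the same component is reachable in $G$. As $D(\bA)$ is a forest, there is an integer function $h$ on the nodes with $h(j)=h(i)+1$ for every arc $(j,i)$. Let $m(i)$ be the largest element of column $i$. If $i$ is not a top node, then Lemma \ref{lem:rows} gives an arc of $G$ from $i$ to a node of the same component. Under (R1), this step increases $h$. Under (R2), it keeps $h$ and increases $m$, because $m(l)\ge a_{jl}>a_{ji}=m(i)$. Thus the pair $(h,m)$ increases lexicographically at each step, and a top node is reached after finitely many steps.

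Next, if $t$ is a top node and $b$ is a bottom node, then $w_t\ge\sum_kv_k\ge w_b$. So $t\to b$ whenever $t$ and $b$ are distinct and not adjacent in $D(\bA)$.

Let $i$ and $k$ be any two nodes. From $i$ we can reach a top node $t$ of its component. By Lemma \ref{lem:reach}, $k$ is reachable from a bottom node $b$ of its component. Hence $k$ is reachable from $i$ provided that $t$ and $b$ are not adjacent. This is always so if there is no arc from a top node to a bottom node. If $D(\bA)$ is disconnected, it is so whenever $i$ and $k$ lie in different components, and two nodes of the same component are then connected through a node of another component. Thus $G$ is strongly connected, and Theorem \ref{thm:BCC} applies.
\end{proof}

\begin{remark}
Let $n\ge5$, and let the only perturbed elements be $a_{13}$, $a_{14}$, $a_{24}$ and their reciprocals, with $a_{14}\ge1$. All nodes are regular unless $1<a_{24}<a_{14}<a_{13}$ or $a_{24}<1<a_{13}<a_{14}$. So Proposition \ref{prop:forest} extends to forests the condition known for the path with three edges, see \cite{FP} and \cite[Lemma 21]{FJtriple}.
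\end{remark}

The second group of lemmas concerns property (F).

\begin{lemma}\label{lem:funnel}
An oriented tree has property \textup{(F)} if and only if it is a funnel.
\end{lemma}

\begin{proof}
In a funnel, only the root can be left by two or more arcs, and these end in leaves.

Conversely, assume (F). Suppose first that at most one arc leaves each node. A tree has one arc fewer than nodes, so there is exactly one bottom node. Following the arcs from any node leads to it, so the tree is an in-tree.

Suppose now that at least two arcs leave a node $k_0$. They all end in leaves. Let $k_0,k_1,\dots,k_p$ be the path from $k_0$ to any node other than $k_0$ and these leaves. Then $(k_1,k_0)$ is an arc. If $(k_s,k_{s-1})$ is an arc and $s<p$, then by (F) no other arc leaves $k_s$, because $k_{s-1}$ is not a leaf. Hence $(k_{s+1},k_s)$ is an arc. By induction the path is directed towards $k_0$, and the tree is a funnel with root $k_0$.
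\end{proof}

\begin{lemma}\label{lem:regular}
If $D(\bA)$ has property \textup{(F)}, then every node is regular.
\end{lemma}

\begin{proof}
Let $i$ be a node that is not a top node, and let $a_{ji}>1$ be a largest element of column $i$. If (R1) fails, then $a_{jl}>a_{ji}$ for some $l$. Both $(j,i)$ and $(j,l)$ are then arcs, so $i$ and $l$ are leaves. Hence no other arc enters $i$, and $l$ is a bottom node. This is (R2).
\end{proof}

The last group of lemmas provides the unsafe patterns. All of them have $n\ge4$ nodes, and nodes that are not mentioned are isolated. Safety does not depend on the numbering of the nodes.

\begin{lemma}\label{lem:hereditary}
If $D'$ is obtained from $D$ by deleting arcs and $D'$ is unsafe, then $D$ is unsafe.
\end{lemma}

\begin{proof}
Take a matrix with pattern $D'$ and an inefficient principal eigenvector. For each deleted arc $(i,j)$, set $a_{ij}=1+\varepsilon$ and $a_{ji}=1/(1+\varepsilon)$. The new matrix has pattern $D$. The normalized principal eigenvector of a positive matrix depends continuously on the matrix, so by Remark \ref{rem:open} it is inefficient for small $\varepsilon>0$.
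\end{proof}

For cycles of length $n-1$, the next lemma is Boz\'oki's example \cite{Bozoki}.

\begin{lemma}\label{lem:cycle}
A directed cycle of length $p$, where $3\le p<n$, is unsafe.
\end{lemma}

\begin{proof}
Let $a_{ij}=2$ on the arcs of the cycle, let $\bw=\bw^{EM}$, and let $\sigma=\sum_kw_k$. Rotating the cycle leaves $\bA$ unchanged. By the uniqueness of the principal eigenvector, $\bw$ has a constant value $\alpha$ on the cycle. Thus $\lambda_{\max}w_i$ equals $\sigma+\alpha/2$ on the cycle and $\sigma$ outside it. So (\ref{eq:cut}) holds with $S$ the set of nodes outside the cycle.
\end{proof}

\begin{lemma}\label{lem:paths}
The pattern with arcs $(2,1),(2,3),(3,4)$ and the pattern with arcs $(2,1),(2,3),(4,3)$ are unsafe.
\end{lemma}

\begin{proof}
For each pattern we choose a matrix $\bA$ and positive numbers $d_1,\dots,d_n$ depending on a parameter $t>1$, and put
\[
\bM_t=\left[\frac{a_{kl}\,d_l}{t\,d_k}\right]_{k,l=1,\dots,n}.
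\]
If $\bz(t)$ is a principal eigenvector of $\bM_t$, then $w_k=d_kz_k(t)$ defines a principal eigenvector of $\bA$.

As $t\to\infty$, the matrix $\bM_t$ will converge to a nonnegative matrix $\bM$ that has a positive eigenvector $\bz$, whose eigenvalue $\rho>0$ has a one-dimensional eigenspace. Since $\bz$ is positive, $\rho$ is the spectral radius of $\bM$. By the continuity of the spectral radius, the principal eigenvalue of $\bM_t$ tends to $\rho$. Normalize $\bz(t)$ to have the same sum of coordinates as $\bz$. Every limit point of $\bz(t)$ is then an eigenvector of $\bM$ for $\rho$ with this sum, so $\bz(t)\to\bz$. Hence $w_k/d_k\to z_k$ for all $k$.

\smallskip
\emph{First pattern.} Let $a_{21}=2$, $a_{23}=t^2$, $a_{34}=t$, and $(d_1,\dots,d_n)=(1,t,1,\dots,1)$. The limit matrix acts by
\[
(\bM\mathbf{y})_1=\frac{y_2}{2},\qquad(\bM\mathbf{y})_2=y_3,\qquad(\bM\mathbf{y})_3=y_4,\qquad(\bM\mathbf{y})_k=y_2\quad(k\ge4).
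\]
The eigenspace of $\rho=1$ is spanned by $\bz=(1/2,1,\dots,1)^T$. Thus $w_1\to1/2$, while $a_{12}w_2\to\infty$ and $a_{1k}w_k\to1$ for $k\ge3$. For large $t$, (\ref{eq:cut}) holds with $S=\{1\}$.

\smallskip
\emph{Second pattern.} Let $a_{21}=t^3$, $a_{23}=t^{3/2}$, $a_{43}=2$, and $(d_1,\dots,d_n)=(1/t,t,1/t,1,\dots,1)$. The limit matrix acts by
\begin{align*}
(\bM\mathbf{y})_1&=\sum_{l\ge4}y_l,&(\bM\mathbf{y})_2&=y_1,\\
(\bM\mathbf{y})_3&=\frac{y_4}{2}+\sum_{l\ge5}y_l,&(\bM\mathbf{y})_k&=y_2\quad(k\ge4).
\end{align*}
Let $\rho=(n-3)^{1/3}$. An eigenvector for $\rho$ is determined by its second coordinate, and
\[
\bz=\left(\frac{n-3}{\rho},\ \rho,\ \frac{n-7/2}{\rho},\ 1,\dots,1\right)^T
\]
is a positive one. Therefore
\[
\frac{w_3}{a_{31}w_1}\to\frac{n-7/2}{n-3}<1 .
\]
Moreover, $w_3$ is of order $t^{-1}$, while $a_{32}w_2$ is of order $t^{-1/2}$, and $a_{3k}w_k$ has a positive limit for $k\ge4$. For large $t$, (\ref{eq:cut}) holds with $S=\{3\}$.
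\end{proof}

The two remaining constructions use a bordering argument. Up to a diagonal similarity, it is the mechanism of the example in \cite{Bozoki}; extensions with an inefficient eigenvector are studied in general in \cite{FJperron}.

\begin{lemma}\label{lem:border}
Let $\bB\in\PCM_{n-1}$ be inconsistent, and let $\bu$ be a positive eigenvector of $\bB$. Let $\bA\in\PCM_n$ have $\bB$ as its leading principal submatrix, and let $a_{kn}=u_k$ for $k<n$. Then the principal right eigenvector of $\bA$ is inefficient.
\end{lemma}

\begin{proof}
We have $\bB\bu=\mu\bu$ with $\mu>n-1$. Hence there is a $\theta\in(0,1)$ with $\theta(\mu+\theta-1)=n-1$. For $\bw=(u_1,\dots,u_{n-1},\theta)^T$ we get
\[
(\bA\bw)_k=(\mu+\theta)u_k\quad(k<n),\qquad(\bA\bw)_n=n-1+\theta=(\mu+\theta)\theta .
\]
So $\bw$ is the principal eigenvector of $\bA$. Since $w_n=\theta<1=a_{nk}w_k$ for all $k<n$, (\ref{eq:cut}) holds with $S=\{n\}$.
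\end{proof}

\begin{lemma}\label{lem:triangle}
A triangle in which two arcs leave the same node is unsafe.
\end{lemma}

\begin{proof}
Let $\bB\in\PCM_{n-1}$ have $b_{12}=2$, $b_{21}=1/2$, and all other elements equal to $1$. It is inconsistent, because $n-1\ge3$. Comparing the rows shows that its principal eigenvector can be normalized so that
\[
u_1>u_3=\dots=u_{n-1}=1>u_2 .
\]
The matrix $\bA$ of Lemma \ref{lem:border} then has exactly the arcs $(1,2)$, $(1,n)$ and $(n,2)$ in its pattern.
\end{proof}

\begin{lemma}\label{lem:intree}
Let $D$ be an in-tree on all $n$ nodes. If some leaf is adjacent to the root and some node is at distance two from the root, then $D$ is unsafe.
\end{lemma}

\begin{proof}
Let $1$ be the root, and let $n$ be a leaf adjacent to it. Deleting node $n$ gives an in-tree $D'$ with arcs $(k,p(k))$, $k=2,\dots,n-1$. For $0<\tau\le1$ let
\[
\bu=(\tau,1,\dots,1)^T\in\mathbb{R}^{n-1},\qquad\sigma=\sum_ku_k=n-2+\tau .
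\]
Working from the leaves of $D'$ towards the root, define
\[
s_k=\sum_{c:\,p(c)=k}\left(1-\frac1{x_c}\right)\quad(1\le k\le n-1),\qquad
x_k=1+\frac{1+s_k}{u_{p(k)}}\quad(2\le k\le n-1),
\]
where an empty sum is $0$. These are continuous functions of $\tau$, with $s_k\ge0$ and $x_k>1$. Let $\bB\in\PCM_{n-1}$ be the matrix with pattern $D'$ and $b_{k,p(k)}=x_k$. Then
\[
(\bB\bu)_k=\sigma+(x_k-1)u_{p(k)}-s_k=(\sigma+1)u_k\quad(k\ge2),\qquad(\bB\bu)_1=\sigma-s_1 .
\]
So $\bu$ is an eigenvector of $\bB$ if $\tau$ is a zero of the continuous function
\[
f(\tau)=\sigma-s_1-(\sigma+1)\tau .
\]
We have $f(1)=-s_1-1<0$. At most $n-3$ nodes of $D'$ are adjacent to the root, so $s_1\le n-3$ and $f(\tau)\ge1-n\tau$. This is positive for small $\tau$. Hence $f$ has a zero $\tau\in(0,1)$, which we fix.

If $k$ is at distance two from the root, then $b_{k,p(k)}\,b_{p(k),1}>1=b_{k1}$, so $\bB$ is inconsistent. The matrix $\bA$ of Lemma \ref{lem:border} has $a_{n1}=1/\tau>1$ and $a_{nk}=1$ for $k\ge2$. Its pattern is therefore $D$, and its principal right eigenvector is inefficient.
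\end{proof}

\end{document}
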